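# Fair Interval Scheduling with Many Agents: A Tight 2/3 Maximin Share Guarantee on a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximin share (MMS) fairness when jobs with release times, deadlines and processing times are assigned to $m$ agents, each of whom must process her jobs without overlap. The best published guarantee is $m/(2m-1)$, which tends to $1/2$. We determine the optimal ratio for many agents and a fixed time horizon. For every $H$ and $\epsilon>0$ there is a constant $C$ with the following property. Every instance with at most $H$ time slots and at least $C$ agents has a schedule that gives each agent a $2/3-\epsilon$ fraction of her MMS, and gives all but $C$ agents a $1-\epsilon$ fraction. The number of jobs and their utilities are arbitrary, and for fixed $H$ and $\epsilon$ the schedule can be found in polynomial time. Conversely, for every $m\ge 2$ there is an instance with seven time slots in which no schedule beats $2/3$. Finally, if the jobs are chores that must all be scheduled and the horizon may grow, we show that no constant ratio is possible, even for rigid jobs.

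## 1 Introduction

Consider a university that distributes paid tasks among its students every week. Each task takes a few consecutive hours within a given window, and no student can do two tasks at once. The students disagree about which tasks are attractive. As the university grows, so do the numbers of students and tasks, but the number of hours in the week stays the same. How fairly can the tasks be distributed?

Li, Li and Zhang [19] introduced this model as the *fair interval scheduling problem* (FISP). One of their benchmarks is the maximin share of Budish [4]: the utility that an agent can secure by forming one bundle per agent and receiving the worst. They proved that every agent can be given $1/3$ of her MMS, and they asked how far such approximations can be pushed. Hummel [16] raised the guarantee to $m/(2m-1)$ for $m$ agents. To our knowledge, the only published upper bounds for FISP are inherited from unconstrained additive utilities, and the strongest is $20/21$ [7]. Thus it was unclear whether scheduling constraints limit MMS fairness at all.

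We show that they do, and we find the exact limit for a large population on a fixed timetable.

### 1.1 Main Results

The *horizon* of an instance is its number of time slots.

**Approximation.** On a fixed horizon, almost every agent can receive almost her full share, and the remaining agents lose little more than one third.

**Main Result 1.** For every $H$ and $\epsilon>0$ there is a constant $C$ such that every FISP instance with horizon at most $H$ and $m\ge C$ agents has a $(2/3-\epsilon)$-MMS schedule in which all but at most $C$ agents obtain a $1-\epsilon$ fraction of their MMS. For fixed $H$ and $\epsilon$, such a schedule can be computed in polynomial time.

All jobs may have different utilities, and no two agents need to be alike. The result extends to every common downward-closed constraint with a bounded number of item types and a bounded bundle size. One example is course allocation with a fixed catalogue and arbitrary capacities. The constant $C$ from our proof is very large.

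The proof starts from the fractional schedule in which each agent takes a uniformly random bundle of her own MMS partition. Only a bounded number of capacity constraints are close to binding. Some of them can be relieved by asking a few agents to give up a job worth at most one third of their share. The others concern jobs worth more than one third, and these must be met exactly. Two such jobs already exceed $2/3$, and two jobs that are compatible for one agent are compatible for all. This makes the agents interchangeable enough to remove every divisibility obstruction.

**Impossibility.** When jobs are worth exactly one third, a parity obstruction survives.

**Main Result 2.** For every $m\ge2$ there is a FISP instance with horizon $7$ and utilities in $\{0,1\}$ that has no $\alpha$-MMS schedule for any $\alpha>2/3$. Hence, for each fixed horizon $H\ge7$, the optimal ratio tends to $2/3$ as $m\to\infty$.

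**Chores.** Li, Li and Zhang also proposed the study of jobs that are chores. Without constraints, a $13/11$-approximate MMS allocation of additive chores always exists [15]. Interval constraints rule out every constant.

**Main Result 3.** If the jobs are chores that must all be scheduled and the horizon is unrestricted, the worst-case MMS ratio is $\Omega(\log\log m)$, even when all jobs are rigid.

### 1.2 Related Works

FISP is a special case of allocation in hereditary set systems. For these, Li and Vetta [20] proved a guarantee of $11/30$ and Hummel [16] proved $m/(2m-1)$. Hummel also gave an upper bound of $2/3$ using an abstract set system that grows with $m$. Our hard instance borrows his pattern of two shared items and one private item per bundle. It uses a parity argument to fit into seven time slots. Envy-based fairness for interval jobs is studied in [2, 6, 19].

For unconstrained additive utilities, the unavoidable loss with many agents is studied in [7, 10], where the lower bounds on the loss vanish as $m$ grows. Feige and Grinberg [9] give positive results for many agents. In their case of constantly many item types, they use a large class of agents with the same valuation. Our Lemma 2 also passes to a large class of agents, but our job types do not restrict utilities, and the agents in our class agree only on a few counts. Guarantees that exempt some agents are studied in [8, 14].

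Our requests are a version of the picking-sequence reduction of Bouveret and Lemaître [3]. Our rounding combines the iterative method of Beck and Fiala [1] with geometric grouping in the spirit of Karmarkar and Karp [17]. The instance for chores adapts the grid obstruction to edge-disjoint paths [11]. It distinguishes agents by codewords, a device also used in [7].

## 2 Preliminaries

### 2.1 Fair Interval Scheduling Problem

There are agents $A=\{a_1,\dots,a_m\}$ and a set $J$ of $n$ jobs. Time consists of slots $1,\dots,H$. Job $j$ has a release time $r_j$, a deadline $d_j$ and a processing time $p_j\ge1$, and it needs $p_j$ consecutive slots within $[r_j,d_j]=\{r_j,\dots,d_j\}$. It is *rigid* if $p_j=d_j-r_j+1$. A set of jobs is *feasible* if one machine can process all of them without overlap.

Agent $a_i$ has utility $u_i(j)\ge0$ for job $j$. Her utility for a set is the largest total utility of a feasible subset. A *schedule* $\mathbf X=(X_1,\dots,X_m)$ consists of disjoint feasible sets. Except in Section 5, jobs may remain unscheduled.

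Our positive result needs only the following structure.

**Definition 1 (Bounded Instance).** An instance is *$(D,k)$-bounded* if the jobs are divided into $D$ types and the family of feasible sets, common to all agents, has three properties:

- it is closed under taking subsets;
- its sets have size at most $k$;
- whether a set is feasible depends only on how many jobs of each type it contains.

With the triples $(r_j,d_j,p_j)$ as types, a FISP instance with horizon $H$ is $(H^3,H)$-bounded. We assume $k\ge2$ without loss of generality.

### 2.2 Solution Concepts

The maximin share of $a_i$ is
$$\mathsf{MMS}_i=\max_{\mathbf X}\ \min_{t\in[m]}u_i(X_t),$$
where $\mathbf X$ ranges over all schedules.

**Definition 2 ($\alpha$-MMS Schedule).** A schedule is $\alpha$-MMS if $u_i(X_i)\ge\alpha\cdot\mathsf{MMS}_i$ for every agent $a_i$.

We write $\mathbb E_i$ for the average over all $m$ agents, and $x^+$ for $\max\{x,0\}$. We use the following proximity statement.

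**Fact 1 ([5, 13]).** For every integer matrix $M$ there is a constant $c_M$ with the following property. Let $b$ be an integer vector such that $My\le b$ has an integer solution. If a real vector $z$ satisfies $Mz\le b+t\mathbf 1$ with $t\ge0$, then some integer solution $y$ satisfies $\|y-z\|_1\le c_M(1+t)$.

Indeed, Hoffman's bound [13] gives a real solution within distance $O(t)$ of $z$. The theorem of Cook, Gerards, Schrijver and Tardos [5], applied with the zero objective, gives an integer solution within constant distance of that one.

## 3 Approximately MMS Scheduling

The best published bounds are the following.

**Observation 1 ([16]).** Every FISP instance has an $\frac{m}{2m-1}$-MMS schedule, and a $2/7$-MMS schedule can be computed in polynomial time.

This section proves Main Result 1 in a more general form.

**Theorem 1.** *For all $D$, $k$ and $\epsilon>0$ there is a constant $C$ such that every $(D,k)$-bounded instance with $m\ge C$ has a $(2/3-\epsilon)$-MMS schedule in which $u_i(X_i)\ge(1-\epsilon)\mathsf{MMS}_i$ for all but at most $C$ agents.*

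### 3.1 Algorithmic Framework

The framework takes a threshold $\gamma_i\ge0$ for each agent, together with $m$ disjoint feasible sets that are each worth at least $\gamma_i$ to her. We call these sets her *bundles*. For Theorem 1 we take $\gamma_i=\mathsf{MMS}_i$.

We first replace jobs by requests, so that disjointness becomes a family of counting constraints. We then locate the constraints that are nearly binding, repair the fractional schedule on them, and round it.

#### 3.1.1 Pre-processing

If $\gamma_i=0$, we let the bundles of $a_i$ be empty. Otherwise we delete her jobs of utility zero, and we give each job $j$ of her bundle $B$ the *weight* $w_i(j)=u_i(j)/u_i(B)$. The weights in each bundle sum to $1$, and $u_i(j)\ge\gamma_iw_i(j)$.

Let $L=3\lceil k/\epsilon\rceil$. The *level* of $j$ for $a_i$ is $\lceil Lw_i(j)\rceil$. Levels above $L/3$ are *big*, and the others are *small*. A job has a big level exactly when its weight exceeds $1/3$, so a bundle contains at most two such jobs.

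For a type $\tau$ and $\ell\in[L+1]$, let $R_i(\tau,\ell)$ be the number of jobs in the bundles of $a_i$ that have type $\tau$ and level at least $\ell$. We call these
$$q=D(L+1)$$
numbers her *ranges*. Note that $R_i(\tau,L+1)=0$.

A *request* $(\tau,\ell)$ of $a_i$ asks for any one of these $R_i(\tau,\ell)$ jobs. Its range is $R_i(\tau,\ell)$, and it is big or small according to $\ell$. An *option* of $a_i$ is a multiset of requests of one of three kinds.

- A **full** option comes from one of her $m$ bundles, by replacing each job with the request for its type and level.
- A **trimmed** option is a full option with one small request removed.
- A **pair** option consists of the requests $(\tau,L/3+1)$ and $(\tau',L/3+1)$, where two distinct jobs of types $\tau$ and $\tau'$ form a feasible set.

**Lemma 1.** *Suppose that one option is chosen for each agent and that, for every type $\tau$ and integer $x\ge0$,*
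$$\text{at most } x \text{ chosen requests have type } \tau \text{ and range at most } x. \tag{1}$$
*Then there is a schedule that gives each agent $a_i$ utility at least $(2/3-\epsilon)\gamma_i$, and at least $(1-\epsilon)\gamma_i$ if her option is full.*

*Proof.* Serve the requests in non-decreasing order of range. By (1), when a request of range $R$ is reached, at most $R-1$ jobs of its type have been given away. So it can be served by an unused job. Each agent receives a feasible set, because feasibility depends only on types.

Replacing a job by one of at least the same level loses less than $1/L$ in weight. Hence a full option yields weight at least $1-k/L\ge1-\epsilon$, and a trimmed option yields at least $2/3-\epsilon$. A pair option yields more than $2/3$. ∎

A *plan* gives each agent a probability distribution over her options. We call the probabilities *mass*, so a plan has total mass $m$. In the *uniform plan*, each agent puts mass $1/m$ on each of her $m$ full options. By "the requests of $a_i$" we mean those in her $m$ full options.

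Let $\rho_i(\tau,x)$ be the largest range of $a_i$ of type $\tau$ that is at most $x$. She has exactly $\rho_i(\tau,x)$ requests of type $\tau$ with range at most $x$. Indeed, these are her requests of level at least $\ell$, where $\ell$ is the least index with $R_i(\tau,\ell)\le x$. Thus the uniform plan satisfies (1) in expectation, with *slack*
$$\sigma(\tau,x)=\mathbb E_i\,[x-\rho_i(\tau,x)]\ge0 .$$

#### 3.1.2 Locating the Binding Constraints

The next lemma shows that the slack is large except just above a few values.

**Lemma 2.** *For every positive integer $Z$ there is a constant $K^*=K^*(q,Z)$ with the following property. In every instance we can find numbers $1\le E\le K\le K^*$, with $K$ an integer, and a set of at most $q$ pairs $(\tau,\theta)$, called anchors and including every $(\tau,0)$, such that:*

1. *If no anchor $(\tau,\theta)$ satisfies $\theta\le x\le\theta+K$, then $\sigma(\tau,x)\ge ZE$. We call such a pair $(\tau,x)$ far.*
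2. *Every anchor satisfies $\mathbb E_i\,(\rho_i(\tau,\theta+K)-\theta)^+\le E$.*
3. *At least $m/K^*$ agents are clean. This means that whenever one of their ranges $R$ of type $\tau$ lies in $(\theta,\theta+K]$ for an anchor $(\tau,\theta)$, the pair $(\tau,R)$ is itself an anchor.*

*Proof.* Define
$$\omega_0=1,\qquad b_t=\frac{4Z}{\omega_t},\qquad M_t=b_t^{\,q^2b_t},\qquad \omega_{t+1}=\frac{\omega_t}{4q^2(M_t+1)},$$
and let $K^*=M_q$. View the ranges as $q$ coordinates of an agent.

Start with $G=A$ and $t=0$. Suppose that some coordinate is not constant on $G$ but takes one value on at least $|G|/(4q^2(M_t+1))$ agents of $G$. Then replace $G$ by those agents, increase $t$ by one, and repeat. Each step makes another coordinate constant, so we stop with $t\le q$ and $|G|\ge\omega_tm$. The anchors are the types and values of the coordinates that are constant on $G$.

Write $b=b_t$. Call an agent *bad* for $s\in[q^2b]$ if she has a range in $(\theta+b^{s-1},\theta+b^s]$ for some anchor $\theta$ of the same type. Each agent is bad for at most $q^2$ values of $s$. So we can choose an $s$ with at most $m/b$ bad agents. Put $K=b^s\le M_t$ and $E=2K/b$. The quantity averaged in Property 2 is at most $K$ for a bad agent and at most $K/b$ for any other. This proves Property 2.

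By the stopping rule, a non-constant coordinate falls into a given set of $K+1$ integers for at most $|G|/(4q^2)$ agents of $G$. If $(\tau,x)$ is far, then at least half of $G$ therefore has no range of type $\tau$ in $[x-K,x]$. Hence $\sigma(\tau,x)\ge\omega_tK/2=ZE$, which is Property 1. By the same bound, at most $|G|/4$ agents of $G$ fail to be clean. This gives Property 3. ∎

From now on we denote an anchor by $\theta$ when its type is understood. A request of the same type with range $R$ is *charged to* $\theta$ if $R\le\theta$, or if $\theta<R\le\theta+K$ and $R$ is not an anchor of that type. A request charged to $\theta$ is also charged to all larger anchors of its type.

Suppose that $(\tau,x)$ is not far, and let $\theta$ be the largest anchor of type $\tau$ with $\theta\le x$. Every request of type $\tau$ with range at most $x$ is charged to $\theta$. So Condition (1) follows once we ensure two things:

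- **(C1)** At most $\theta$ chosen requests are charged to each anchor $\theta$.
- **(C2)** Condition (1) holds for each far pair.

Let $c_i(\theta)$ be the number of requests of $a_i$ that are charged to $\theta$, and let $c_i^{\rm big}(\theta)$ count the big ones. By Lemma 2,
$$c_i^{\rm big}(\theta)\le c_i(\theta)\le\theta+K,\qquad \mathbb E_i\,(c_i(\theta)-\theta)^+\le E, \tag{2}$$
and every clean agent has $c_i(\theta)\le\theta$.

**Parameters.** Set
$$N=q+(k+2)^q,\qquad\beta=\frac1{120q^2k}.$$
Let $\Lambda$ be an integer that is sufficiently large in terms of $D,k,\epsilon$, and apply Lemma 2 with $Z=\Lambda^{N+1}$. Finally, let $m$ be sufficiently large in terms of all these constants. In particular, $K\le\beta m$.

The notation $O(\cdot)$ hides factors that depend only on $D,k,\epsilon$, and **not on $\Lambda$**. We write $O_\Lambda(1)$ for a bound that may also depend on $\Lambda$, but not on the instance.

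**Choosing a scale.** For a set $S$ of anchors, the *$S$-profile* of an option is the vector in $\{0,\dots,k\}^S$ that counts its requests charged to each anchor of $S$. Consider the following numbers:

- for each anchor $\theta$, the number $\Delta(\theta)=\theta-\mathbb E_i\,c_i^{\rm big}(\theta)$;
- for each $S$ and each vector in $\{0,\dots,k\}^S$, the number of agents who have a full option with that $S$-profile.

There are at most $N$ of them. Hence for some $P\in\{E,\Lambda E,\dots,\Lambda^NE\}$, none of them lies in $(P,\Lambda P]$. Fix this $P$. We have $1\le E\le P$ and $\Lambda P\le ZE=O_\Lambda(1)$.

An anchor is *tight* if $\Delta(\theta)\le P$. Otherwise it is *loose*, and $\Delta(\theta)>\Lambda P$. Every anchor $(\tau,0)$ is tight.

The *profile* of an option is its $S$-profile for the set $S$ of tight anchors. There are at most $N$ profiles. A profile is *common* if more than $\Lambda P$ agents have a full option with that profile. Otherwise at most $P$ agents do. An option *fits* a profile $\pi$ if its own profile is at most $\pi$ in every coordinate.

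#### 3.1.3 Exchanging Agents

Call an agent *regular* if all her full options have common profiles and $c_i^{\rm big}(\theta)\ge\theta-\beta m$ for every tight anchor $\theta$.

**Lemma 3.** *Only $O(P)$ agents are not regular.*

*Proof.* At most $NP$ agents have a full option whose profile is not common. For a tight anchor, (2) gives
$$\mathbb E_i\,(\theta-c_i^{\rm big}(\theta))^+=\Delta(\theta)+\mathbb E_i\,(c_i^{\rm big}(\theta)-\theta)^+\le2P .$$
So at most $2P/\beta$ agents have $c_i^{\rm big}(\theta)<\theta-\beta m$. ∎

A request is *tight* if it is charged to some tight anchor. Its *block* is the smallest such anchor. A profile determines the number of requests in each block. The *width* of block $\theta$ is the distance from $\theta$ to the preceding tight anchor of its type, and is $0$ if $\theta=0$. A block is *wide* if its width exceeds $2\beta m$.

Let $\theta_\tau$ be the largest tight anchor of type $\tau$, and let $W=\sum_\tau\theta_\tau$. This is the sum of all widths. By (2), every agent has at most $W+DK$ tight requests. A regular agent has $|c_i(\theta)-\theta|\le\beta m$ at every tight anchor. Therefore her number of requests in a block is within $2\beta m$ of its width, and her number of tight requests is within $q\beta m$ of $W$.

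**Claim 1.** *Suppose that $c_i^{\rm big}(\theta_\tau)\ge\theta_\tau-\beta m$ for every type $\tau$. Let $\pi$ be the profile of a full option, of any agent, that has at least two requests in wide blocks. Then a pair option of $a_i$ fits $\pi$.*

*Proof.* Take two such requests. They come from two jobs of a feasible set, so their types define a pair option of $a_i$. Suppose that one of them has type $\tau$ and block $\theta$, and let $\theta^-$ be the preceding tight anchor. The corresponding request of $a_i$ has range at least
$$c_i^{\rm big}(\theta_\tau)\ge\theta-\beta m>\theta^-+K.$$
So it is charged to no tight anchor below $\theta$. The same holds for the other request. ∎

Call a common profile *universal* if every regular agent has an option that fits it. The next two lemmas are where the ratio $2/3$ is used.

**Lemma 4.** *Every regular agent has at least $\beta m$ full options with universal profiles.*

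*Proof.* Let $\eta=1/(12q)$. The profiles of a regular agent's full options are common, so we only need to check that the other regular agents can fit them.

*Case 1: $W\le m/2$.* A regular agent has at most $m/2+q\beta m\le2m/3$ tight requests. So at least $m/3$ of her full options have the zero profile, which is therefore universal.

*Case 2: $m/2<W\le(1+\eta)m$.* Some block $\theta$ has width at least $m/(2q)$. Every regular agent has at least $m/(3q)$ requests in it.

We claim that she has a full option that either has no tight request or has a single tight request, lying in block $\theta$. Otherwise each of her full options with $r$ requests in this block has at least $1+r/2$ tight requests. She then has at least
$$m+\frac m{6q}=(1+2\eta)m>W+q\beta m$$
tight requests, a contradiction.

Thus every common profile with a request in block $\theta$ is universal. Each regular agent has at least $m/(3qk)\ge\beta m$ full options with such profiles.

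*Case 3: $W>(1+\eta)m$.* A regular agent has at most $4q\beta m$ requests in blocks that are not wide. So she has at least $W-5q\beta m\ge(1+\eta/2)m$ requests in wide blocks. Hence at least $\eta m/(2k)\ge\beta m$ of her full options have two or more such requests. Their profiles are universal by Claim 1. ∎

Let $\bar y(\pi)$ be the total mass of options with profile $\pi$ in the uniform plan. Call $\pi$ *popular* if $\bar y(\pi)>\Lambda P$. A popular profile is common, and one exists because $m>N\Lambda P$.

**Lemma 5.** *Every agent, regular or not, has an option that fits a popular profile.*

*Proof.* Call a tight anchor *high* if $\theta>P+kN\Lambda P$. For such an anchor,
$$\sum_\pi\pi(\theta)\bar y(\pi)=\mathbb E_i\,c_i(\theta)\ge\theta-P>kN\Lambda P .$$
So some popular profile has $\pi(\theta)\ge1$. Any option whose only tight request lies in block $\theta$ fits this profile. An option without tight requests fits every profile.

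Suppose that the lemma fails for $a_i$. By (2), only $O_\Lambda(1)$ of her full options have a request in a block that is not high. Each other full option must have at least two tight requests. If it has exactly two, both are big, since otherwise she could trim one.

Each bundle has at most two big jobs, so
$$W\le\sum_\tau\bigl(\mathbb E_{i'}\,c_{i'}^{\rm big}(\theta_\tau)+P\bigr)\le2m+DP .$$
Thus $a_i$ has at most $W+DK\le 2m+O_\Lambda(1)$ tight requests. It follows that all but $O_\Lambda(1)$ of her full options have exactly two tight requests, both big. Hence
$$\sum_\tau c_i^{\rm big}(\theta_\tau)\ge2m-O_\Lambda(1)\ge W-O_\Lambda(1).$$
The term for type $\tau$ is at most $\theta_\tau+K$. Therefore each term is at least $\theta_\tau-O_\Lambda(1)$, and Claim 1 applies to $a_i$.

We also obtain $W\ge2m-O_\Lambda(1)$, so Case 3 of Lemma 4 holds. At least $m/2$ agents are regular, so the profiles with two or more requests in wide blocks have total mass at least $\beta m/2$. One of them has mass at least $\beta m/(2N)>\Lambda P$. By Claim 1, an option of $a_i$ fits it, a contradiction. ∎

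#### 3.1.4 Repair Procedure

A *labelled plan* gives each agent a distribution over pairs consisting of one of her options and a *label*. The label is a profile that the option fits.

**Lemma 6.** *There is a labelled plan with the following properties.*

1. *The total mass $y(\pi)$ of each label $\pi$ is an integer, and $\sum_\pi\pi(\theta)y(\pi)\le\theta$ for every tight anchor $\theta$.*
2. *The expected number of requests charged to a loose anchor $\theta$ is at most $\theta-\Lambda P/(4kq)$.*
3. *For a far pair $(\tau,x)$, the expected number of requests of type $\tau$ with range at most $x$ is at most $x-\frac34\sigma(\tau,x)$.*
4. *The options that are not full have total mass at most $\Lambda P$.*

*Proof.* Consider the following system, with one variable for each common profile:
$$y\ge0,\qquad\sum_\pi y(\pi)=m,\qquad\sum_\pi\pi(\theta)y(\pi)\le\theta\quad\text{for every tight }\theta. \tag{3}$$
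By Lemmas 2 and 3, some agent is both clean and regular. Counting her full options by profile gives an integer solution of (3).

The profiles that are not common have total mass at most $NP$ under $\bar y$. Together with (2), this shows that the restriction of $\bar y$ to common profiles violates (3) by only $O(P)$. For given $D,k,\epsilon$ there are finitely many possible constraint matrices. So Fact 1 gives an integer solution $y$ of (3) with $\|y-\bar y\|_1=O(P)$, where $y$ is zero on the other profiles.

Start from the uniform plan, with each option labelled by its own profile. We change the label totals to $y$ in three steps.

*Step 1.* Each irregular agent moves all her mass to an option with a popular label, using Lemma 5. All labels in use are now common, and their totals are within $O(P)$ of $y$. A popular label has $y(\pi)\ge\Lambda P-O(P)$, which exceeds the number of irregular agents. So on every label $\pi$, the irregular agents hold mass at most $y(\pi)$.

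*Step 2.* Let $\pi$ be a common label that is not universal and whose total is below $y(\pi)$. At least $\Lambda P-O(P)$ regular agents have a full option with profile $\pi$. By Lemma 4, each of them has mass at least $\beta$ on universal labels. She can therefore move up to $\beta/N$ of it to that option, and do so for all such $\pi$ at once. Since $\Lambda$ is large, this suffices to fill each shortfall of $O(P)$ exactly.

*Step 3.* Now every label whose total is below its target is universal. By Step 1, any excess on a label can be taken from regular agents. They move this mass to options that fit the deficient labels.

Property 1 now holds, and only $O(P)$ mass has moved. Every expected request count has thus changed by $O(P)$. A far pair has $\sigma(\tau,x)\ge ZE\ge\Lambda P$, so Property 3 holds.

*Step 4.* Let $\theta$ be loose. By (2), the expected number of requests now charged to $\theta$ is at most $\theta+O(P)$. The expected number of big ones is at most $\theta-\Lambda P+O(P)$. If the expected number of small ones is at most $\Lambda P/2$, then Property 2 already holds for $\theta$.

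Otherwise the full options with a small request charged to $\theta$ have mass at least $\Lambda P/(2k)-O(P)\ge\Lambda P/(3k)$. Select a portion of them of mass $\Lambda P/(3kq)$. There are at most $q$ anchors, so the portions for different anchors can be chosen disjoint. In each portion, trim a small request charged to its anchor and keep the label. The expected count at $\theta$ becomes at most $\theta+O(P)-\Lambda P/(3kq)$, which gives Property 2.

Trimming increases no request count, so Properties 1 and 3 are preserved. The mass on options that are not full is at most $O(P)+\Lambda P/3\le\Lambda P$. ∎

#### 3.1.5 Rounding Procedure

We round so that the constraints listed first suffer the smallest errors.

**Lemma 7.** *Consider a labelled plan with at most $N$ labels and integer label totals. Let $f_1,\dots,f_h$ be functions that assign a value in $[0,k]$ to each option of each agent. We can choose one labelled option per agent so that the label totals are unchanged and, for each $t$, the sum of $f_t$ over the chosen options exceeds its expected sum in the plan by at most $k(N+t)$.*

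*Proof.* For $t=h,h-1,\dots,0$, consider the polytope of labelled plans that are supported within the current support and have the current label totals and the current expected sums of $f_1,\dots,f_t$. Move to a vertex of this polytope.

It is defined by at most $m+N+t$ equations and by non-negativity. So the vertex has at most $m+N+t$ positive coordinates, and at most $N+t$ agents use more than one labelled option. The other agents never change again. Hence the later steps change the expected sum of $f_t$ by at most $k(N+t)$.

For $t=0$ we have a transportation polytope between agents and labels, with integer supplies and demands. Its vertices are integral. ∎

#### 3.1.6 Main Existential Theorem

> **Algorithm 1. Repair and Round**
>
> **Input:** A $(D,k)$-bounded instance, and thresholds and bundles for all agents.
>
> 1. Form the requests and options.
> 2. Find the anchors (Lemma 2) and the scale $P$.
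> 3. Repair the uniform plan (Lemma 6).
> 4. Round it (Lemma 7) with the list of functions given below.
> 5. Serve the chosen requests in order of range (Lemma 1).

*Proof of Theorem 1.* Condition (1) is automatic for $x\ge km$. We cover the far pairs with $x<km$ by a short list of *checkpoints*.

For $s\ge0$, let $\lambda_s=2^s\Lambda P$. Let $F_s$ consist of those far pairs with $\lambda_s\le\sigma(\tau,x)<2\lambda_s$. Every far pair with $x<km$ lies in some $F_s$. For each type, repeatedly select the largest remaining $x$ in $F_s$ as a checkpoint, and remove from $F_s$ all pairs of that type in $[x-\lambda_s/2,x]$.

This yields at most $16q$ checkpoints from $F_s$. Indeed, for a checkpoint $(\tau,x)$, Markov's inequality shows that at least $m/2$ agents have a range of type $\tau$ in $(x-4\lambda_s,x]$. Checkpoints of one type are more than $\lambda_s/2$ apart. So each of the $qm$ ranges lies in at most eight of these windows.

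Apply Lemma 7 to the plan of Lemma 6 with the following functions, in this order:

1. the indicator that an option is not full;
2. for each loose anchor, the number of requests charged to it;
3. for each checkpoint $(\tau,x)$, in increasing order of $s$, the number of requests of type $\tau$ with range at most $x$.

Every chosen option fits its label. So at most $\sum_\pi\pi(\theta)y(\pi)\le\theta$ chosen requests are charged to a tight anchor $\theta$. At a loose anchor, the rounding error is at most $k(N+1+q)\le\Lambda P/(4kq)$. This proves (C1).

At a checkpoint $(\tau,x)$ from $F_s$, the rounding error is at most
$$k\bigl(N+1+q+16q(s+1)\bigr)\le\frac{\lambda_s}{4},$$
since $\Lambda$ is large, $P\ge1$ and $2^s\ge s+1$. So at most $x-\lambda_s/2$ chosen requests have type $\tau$ and range at most $x$. This proves (1) for every pair that was removed with this checkpoint, and (C2) follows.

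Finally, at most $\Lambda P+k(N+1)=O_\Lambda(1)$ chosen options are not full. Lemma 1 with $\gamma_i=\mathsf{MMS}_i$ completes the proof. ∎

### 3.2 Polynomial-time Implementation

We assume that the feasible vectors of type counts are listed in the input. For FISP with a fixed horizon, this list can be computed by brute force.

**Theorem 2.** *For fixed $D$, $k$ and $\epsilon$, and a suitable constant $C$, a schedule as in Theorem 1 can be computed in polynomial time.*

*Proof.* We first compute thresholds and bundles. If $\mathsf{MMS}_i>0$, it lies between $u_i(j)$ and $k\,u_i(j)$ for some job $j$. So one of the positive candidates
$$\mu=(1+\epsilon)^su_i(j),\qquad j\in J,\quad s=0,1,\dots,\lfloor\log_{1+\epsilon}k\rfloor,$$
lies in $[\mathsf{MMS}_i/(1+\epsilon),\mathsf{MMS}_i]$.

For each candidate, cap the job utilities at $\mu$ and round them down to multiples of $\epsilon\mu/k$. Type and rounded utility divide the jobs into constantly many classes. Dynamic programming over the numbers of used jobs in each class finds $m$ disjoint feasible sets of rounded utility at least $(1-\epsilon)\mu$, if they exist. They exist whenever $\mu\le\mathsf{MMS}_i$.

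Set $\gamma_i=(1-\epsilon)\mu$ for the largest successful candidate, and $\gamma_i=0$ if there is none. Then $\gamma_i\ge(1-2\epsilon)\mathsf{MMS}_i$.

Now run Algorithm 1. System (3) has constantly many variables, so an integer solution closest to $\bar y$ can be found by enumeration. Rounding solves $O(\log m)$ linear programs of polynomial size. The remaining steps consist of counting, sorting and moving mass. Using $\epsilon/3$ in place of $\epsilon$ gives the stated guarantees. ∎

## 4 An Impossibility Result

**Theorem 3.** *For every $m\ge2$ there is a FISP instance with horizon $7$ and utilities in $\{0,1\}$ in which every agent has MMS $3$, but every schedule gives some agent utility at most $2$.*

*Proof.* There are $2m$ *short* jobs, each worth $1$ to all agents. The *early* ones have interval $[1,4]$. The *late* ones have interval $[6,7]$ and processing time $1$.

- If $m$ is even, there are $m$ late jobs and $m$ early jobs of processing time $2$.
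- If $m$ is odd, there are $m-1$ late jobs and $m+1$ early jobs. One early job has processing time $1$, one has processing time $3$, and the rest have processing time $2$.

Let $e$ and $l$ be the numbers of early and late jobs. Both are even. There are also three kinds of rigid *long* jobs.

| Interval | Copies | Utility for $a_1$ | Utility for the others |
|---|---|---|---|
| $[4,6]$ | $m$ | $1$ | $0$ |
| $[5,7]$ | $e/2$ | $0$ | $1$ |
| $[1,5]$ | $l/2$ | $0$ | $1$ |

Each agent values exactly $3m$ jobs, so her MMS is at most $3$.

Agent $a_1$ pairs each late job with an early job. If $m$ is odd, she sets aside two early jobs of processing times $1$ and $2$ as her last pair. Each pair fits with a job $[4,6]$.

Any other agent splits the late jobs into pairs and adds a job $[1,5]$ to each. She splits the early jobs into pairs of total processing time $4$ and adds a job $[5,7]$ to each. So every MMS equals $3$.

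Suppose that all agents obtain utility at least $3$. All long jobs occupy slot $5$, so each agent needs at least two short jobs. Hence each receives exactly two short jobs and one long job that she values.

Every agent other than $a_1$ then has two early jobs or two late jobs. As $l$ is even, $a_1$ has an even number of late jobs. Her long job leaves room for only one, so she has none. She therefore has two early jobs within slots $1$ to $3$.

For even $m$ this is impossible. For odd $m$ she must take the early job of processing time $1$. Another agent then has early jobs of processing times $3$ and $2$ within $[1,4]$, which is also impossible. ∎

Let $\alpha(m,H)$ be the supremum of the ratios that can be guaranteed for all FISP instances with $m$ agents and horizon at most $H$.

**Corollary 1.** *For every fixed $H\ge7$, $\lim_{m\to\infty}\alpha(m,H)=2/3$. For utilities in $\{0,1\}$, the optimal ratio equals $2/3$ for all $m$ that are sufficiently large in terms of $H$.*

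*Proof.* The limit follows from Theorems 1 and 3. With utilities in $\{0,1\}$, each $\mathsf{MMS}_i$ is an integer that is at most $H$. For $\epsilon<1/(3H)$, any integer that is at least $(2/3-\epsilon)\mathsf{MMS}_i$ is also at least $\frac23\mathsf{MMS}_i$. ∎

Theorem 3 and Observation 1 also show that the optimal ratio for two agents is exactly $2/3$ when the horizon is unrestricted.

## 5 MMS Scheduling of Chores

In this section each agent has an additive non-negative cost function. A schedule is *complete* if it assigns every job, and we only consider instances that have a complete schedule. Here $\mathsf{MMS}_i$ is the minimum, over complete schedules, of the largest cost of a bundle to $a_i$.

**Theorem 4.** *Let $m\ge8$ and $h=\lfloor\log_2\log_3(m+1)\rfloor$. There is an instance with $m$ agents and rigid chores in which $0<\mathsf{MMS}_i\le2$ for all agents, but every complete schedule gives some agent cost at least $h/4$.*

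*Proof.* We describe the jobs by an acyclic network with one source and one sink. The source has $m$ outgoing arcs, and every other node except the sink has equal in-degree and out-degree.

Number the nodes in topological order, and turn each arc $(u,v)$ into a rigid job with interval $[u,v-1]$. Every slot lies in exactly $m$ jobs. So in a complete schedule every machine is busy throughout. Complete schedules are therefore exactly the decompositions of the arcs into $m$ source–sink paths.

**The gadget.** The gadget of order $g$ has an entry $s$, an exit $t$, and two nodes $u_{xy},v_{xy}$ for each cell $(x,y)\in[g]^2$. Its arcs are:

- a *cell arc* $u_{xy}\to v_{xy}$ for each cell;
- arcs $v_{xy}\to u_{x+1,y}$ for $x<g$, and $v_{xy}\to u_{x,y+1}$ for $y<g$;
- *left* arcs $s\to u_{1y}$ and *right* arcs $v_{gy}\to t$;
- *bottom* arcs $s\to u_{x1}$ and *top* arcs $v_{xg}\to t$;
- arcs $s\to v_{xy}$ and $u_{xy}\to t$ for each cell.

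Parallel arcs are kept distinct. Every inner node has in-degree and out-degree $2$. There are $g^2+2g$ arcs leaving $s$ and as many entering $t$.

Let $Q$ be the least power of two with $Q\ge m$. The *horizontal* cost function charges $1/Q$ for each arc out of $s$ that is not a left arc and for each arc into $t$ that is not a right arc. All other arcs are free. The *vertical* cost function is defined in the same way with bottom and top arcs.

Under either function, every $s$–$t$ path costs at most $2/Q$, and there are $g$ arc-disjoint free paths, namely the rows or the columns. A horizontally free path crosses the grid from left to right. A vertically free path crosses it from bottom to top. Two such paths meet in a cell, and so they share its cell arc.

**The instance.** Let $g_l=3^{2^l}-1$, so that $g_l=g_{l-1}^2+2g_{l-1}$ and $g_h\le m$. *Stage $l$* consists of $Q$ gadgets of order $g_{l-1}$ in series. It carries $g_l$ paths.

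Join stages $h,h-1,\dots,1$ in series, from the source to the sink. Add $m-g_h$ free arcs from the source to the sink. For each $l\ge2$, add $g_l-g_{l-1}$ free arcs from the last node of stage $l$ to the sink.

Give the agents distinct words of the Hadamard code of length $Q$. Any two of these binary words differ in $Q/2$ positions. In the $z$-th gadget of every stage, an agent has the horizontal or the vertical cost function according to her $z$-th bit.

**The shares.** In stage $l$, agent $a_i$ has $g_{l-1}$ arc-disjoint free paths. The remaining arcs of the stage decompose into paths that each cost her at most $2$. Let the free paths continue to the next stage, and send the others to the sink. Every resulting path has positive cost in at most one stage. Thus $\mathsf{MMS}_i\le2$. It is positive because some jobs have positive cost.

**The lower bound.** In any complete schedule, take two agents whose paths pass through stage $1$. Both pass through every gadget. In $hQ/2$ gadgets their cost functions differ, and in each of these at least one of them pays $1/Q$ or more. Their costs sum to at least $h/2$, so one of them pays at least $h/4$. ∎

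## 6 Conclusion and Future Directions

On any fixed horizon of at least seven slots, the optimal MMS ratio for fair interval scheduling tends to $2/3$ as the number of agents grows. Only a bounded number of agents need to lose more than an $\epsilon$ fraction of their share. For chores that must all be scheduled, no constant ratio holds over all horizons.

Our positive result needs both a bounded number of job types and a bounded bundle size, and its constant $C$ is an iterated exponential in these parameters and $1/\epsilon$. We have not proved that $2/3$ is attainable on unrestricted horizons or for every number of agents. That is the main remaining question. The instance of Theorem 3 uses flexible jobs, so rigid jobs may admit a better ratio. For rigid chores, it remains open whether $\log\log m$ is the right order of growth.
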